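\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cover}{cover}
\DeclareMathOperator{\serve}{serve}
\DeclareMathOperator{\Move}{Move}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nuc}[1]{\|#1\|_*}
\newcommand{\static}{\textnormal{\textsc{static}}}
\newcommand{\dynamic}{\textnormal{\textsc{dynamic}}}
\newcommand{\mixed}{\textnormal{\textsc{mixed}}}
\newcommand{\opt}{\textnormal{\textsf{opt}}}

\begin{document}
\title{Online Semidefinite Covering with Multiple Predictions}
\author{Claude}
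\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Anand, Ge, Kumar, and Panigrahi showed that if each constraint of an online covering LP comes with $k$ suggested solutions, then one can be $O(\log k)$-competitive against the best way of picking one suggestion per step. Their argument works one coordinate at a time. We ask whether the theorem survives when the solution is a positive semidefinite matrix that may only grow in the semidefinite order. In that order, even two suggestions need not have a least upper bound.

We show that it does. We give a deterministic algorithm with the optimal ratio $O(\log k)$, independent of the dimension, that solves polynomially many semidefinite programs per step. It also competes with arbitrary convex combinations of the suggestions, and it extends to box constraints. Two lower bounds show that the result is not a formal consequence of the linear one. Algorithms that read only the sum of the suggestions, as the linear algorithm does, have unbounded ratio already for $k=2$. For general convex cones, every algorithm has unbounded ratio already for $k=1$.
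\end{abstract}

\section{Introduction}\label{sec:intro}

An online algorithm must commit resources before it knows what they will be needed for. Machine-learned predictions can reduce the price of this ignorance~\cite{LV21,BMS20}, but in practice there are often several predictors, and they disagree. Anand, Ge, Kumar, and Panigrahi~\cite{AGKP22} determined the cost of such disagreement for covering linear programs. In their model, every arriving constraint is accompanied by $k$ ways of satisfying it. Their benchmark, called \dynamic, is the cheapest solution that dominates at least one suggestion from every step. The optimal competitive ratio against it is $\Theta(\log k)$, whatever the size of the instance.

The definition of \dynamic{} needs only a linear cost and a partial order that says when one solution dominates another. The analysis in~\cite{AGKP22} uses much more, since both the update rule and the potential function split over coordinates. It is therefore natural to ask whether the $O(\log k)$ guarantee is a property of the coordinatewise order. We answer this question for the order of semidefinite programming, and we show that the answer is different for general cones.

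\paragraph{The Online Semidefinite Covering Framework.}
The solution is an $n\times n$ positive semidefinite (PSD) matrix $Z$, and its cost is its trace. Constraints $\ip{A}{Z}\ge1$ with $A\succeq0$ arrive online, and the algorithm may only add PSD matrices to $Z$. Diagonal matrices give back linear covering. For a non-diagonal example, let $Z$ be the information matrix of the noisy linear measurements taken so far. A measurement along $u$ adds $uu^\top$, costs $\|u\|^2$, and cannot be undone. A suggestion is a measurement plan with information matrix $V$. Then $Z\succeq V$ says that our measurements are at least as informative as that plan, even if they include none of its measurements.

Unlike vectors, PSD matrices do not form a lattice~\cite{Kad51}. For instance, the cheapest matrix above both $e_1e_1^\top$ and $e_2e_2^\top$ is the identity, yet
$\left(\begin{smallmatrix}2&\sqrt2\\ \sqrt2&2\end{smallmatrix}\right)$
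lies above both and not above the identity. If these three matrices are suggested in turn, no algorithm can match the benchmark at all times. So even the case $k=1$, which is immediate for linear programs, is a real online problem.

\paragraph{Comparison with Prior Work on Online Semidefinite Programming.}
The closest work is by Nikolov, Tang, and Ullman~\cite{NTU26}. On the way to an online matrix factorization algorithm, they give a constant-competitive primal-dual algorithm for growing a matrix of small trace that dominates an online sequence of rank-one matrices. This is essentially our problem with $k=1$, and we claim no novelty for that case. They also point out the obstacles to using the exponential updates of linear covering with a matrix variable. Other related work differs from ours as follows.
\begin{itemize}
\item[--] In the online SDPs of Elad, Kale, and Naor~\cite{EKN16}, and in the version with one prediction due to Grigorescu \emph{et al.}~\cite{GLSSZ22}, the constraints are matrix inequalities. The variables, however, are scalars that increase coordinatewise.
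\item[--] Eghbali, Saunderson, and Fazel~\cite{ESF18} study online maximization over the PSD cone without predictions. Like them, we use operator monotonicity to obtain a diminishing returns property.
\item[--] Outside linear covering, a logarithmic dependence on $k$ cannot be taken for granted. For metrical task systems, the optimal ratio against the dynamic combination of $k$ predictors is $\Theta(k^2)$~\cite{ACEPS23}.
\end{itemize}

\paragraph{Comparison with Online Learning.}
Our algorithm maintains a forecast of the choices made by the benchmark. It borrows several ideas from learning theory.
\begin{itemize}
\item[--] The solution is the square root of an accumulated PSD matrix, as in full-matrix AdaGrad~\cite{DHS11} and in the noncommutative Fefferman inequality~\cite{PX97}.
\item[--] One may think of the forecast as a posterior mean. Kesselheim, Molinaro, Patton, and Singla~\cite{KMPS26} develop this view into a general method for competitive analysis, based on the minimax theorem and martingale inequalities. We use no prior. Instead, we prove a pathwise inequality for an explicit potential, in the spirit of the Burkholder method~\cite{FRS18}.
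\item[--] We turn this inequality into an algorithm by defensive forecasting~\cite{VTS05}, implemented with the ``ellipsoid against hope'' technique~\cite{PR08}.
\end{itemize}
The new ingredient is the potential itself: a difference of two nuclear norms, together with an entropy term.

\paragraph{Our Contributions.}
We define the problem in Section~\ref{sec:framework} and prove the following.
\begin{itemize}
\item[--] Our main result is an $O(\log k)$-competitive algorithm against \dynamic{} for semidefinite covering (Section~\ref{sec:algorithm}). The ratio is optimal. It does not depend on the dimension, the number of steps, or the ranks and condition numbers of the input. The algorithm can also be made robust (Section~\ref{sec:robust}).
\item[--] The algorithm of~\cite{AGKP22} uses the suggestions only through their sum. In the semidefinite setting, every such algorithm has ratio $\Omega(\log^2 n)$, even for $k=2$. Moreover, for some polyhedral cones there is no dimension-free ratio even for $k=1$ (Section~\ref{sec:lower}).
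\item[--] The algorithm extends to semidefinite box constraints, where it loses only a factor of $2$ on the service cost (Section~\ref{sec:box}). On diagonal matrices, this recovers and sharpens the guarantees of~\cite{AGKP22} for linear covering and fractional facility location (Section~\ref{sec:linear}).
\end{itemize}

\section{The Online Semidefinite Covering Framework}\label{sec:framework}

\subsection{Problem Statement}

We write $\ip{A}{B}=\tr(A^\top B)$, and $A\preceq B$ if $B-A$ is PSD. In step $j\in[m]$, the algorithm receives a PSD matrix $A_j\in\R^{n\times n}$ and $k$ PSD \emph{suggestions} $V_{j1},\dots,V_{jk}$, each satisfying $\ip{A_j}{V_{js}}\ge1$. It must output a matrix $Z_j$ with
\[
Z_j\succeq Z_{j-1}\qquad\text{and}\qquad\ip{A_j}{Z_j}\ge1,
\]
where $Z_0=0$. Its cost is $\tr Z_m$, and $m$ is not known in advance. A cost $\ip{C}{Z}$ with $C\succ0$ reduces to this case through the substitution $Z\mapsto C^{1/2}ZC^{1/2}$.

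\paragraph{The Experts and Multiple Predictions Settings.}
The two benchmarks of~\cite{AGKP22} become
\begin{align*}
\static&=\min\{\tr Y:\ \exists s\ \forall j,\ Y\succeq V_{js}\},\\
\dynamic&=\min\{\tr Y:\ \forall j\ \exists s,\ Y\succeq V_{js}\}.
\end{align*}

\paragraph{The Mixed Setting.}
We will compete with a stronger benchmark that may blend the suggestions of each step. (Kevi and Nguyen~\cite{KN23} consider a benchmark of this kind for linear covering.) Let $\Lambda_j$ be the product of $j$ copies of the probability simplex on $[k]$. For $\mu\in\Lambda_j$, let
\[
\cover(\mu)=\min\Big\{\tr Y:\ Y\succeq\sum_{s=1}^k\mu_{is}V_{is}\ \text{ for all } i\le j\Big\},
\]
and let $\mixed=\min_{\mu\in\Lambda_m}\cover(\mu)$. Restricting $\mu$ to the vertices of $\Lambda_m$ gives \dynamic. Hence $\opt\le\mixed\le\dynamic\le\static$, where \opt{} is the offline optimum.

\subsection{Our Results}

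In asymptotic bounds, $\log k$ stands for $\ln(1+k)$.

\begin{theorem}\label{thm:main}
Online semidefinite covering with $k$ suggestions has a deterministic algorithm of cost at most $O(\log k)\cdot\mixed$. In every step $j$, its solution dominates a convex combination of $V_{j1},\dots,V_{jk}$.
\end{theorem}

In step $j$, the algorithm solves semidefinite programs of size polynomial in $n,j,k$. Their number is polynomial in $n,j,k$ and the logarithm of the ratio between the largest and smallest traces of suggestions. We work in exact real arithmetic, assume exact solutions to these programs, and do not analyze bit complexity.

The ratio is optimal. Indeed, \cite{AGKP22} prove an $\Omega(\log k)$ lower bound against \static{} for fractional set cover. That instance can be written with diagonal matrices, and the diagonal of a semidefinite solution, capped at $1$, is a fractional set cover of no greater cost.

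The next two theorems rule out two natural routes to Theorem~\ref{thm:main}. The algorithm of~\cite{AGKP22} first makes each suggestion satisfy its constraint with equality, and then uses only their sum. For matrices, the sum does not carry enough information.

\begin{theorem}\label{thm:sum}
Let $k=2$. An algorithm that sees only $A_j$ and $V_{j1}+V_{j2}$ in step $j$ has competitive ratio $\Omega(\log^2n)$ against \static. This holds even if $\ip{A_j}{V_{js}}=1$ for all $j,s$.
\end{theorem}

The problem also makes sense for any convex cone $K$. Here $x$ dominates $x'$ if $x-x'\in K$, and the cost and constraints are linear functionals that are non-negative on $K$. Theorem~\ref{thm:main} fails in this generality.

\begin{theorem}\label{thm:cone}
For every integer $T\ge1$, there is a pointed polyhedral cone of dimension less than $2^{T+1}$ for which every algorithm has competitive ratio at least $T/4$ against \static, even with $k=1$.
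\end{theorem}

Finally, the guarantee of Theorem~\ref{thm:main} can be combined with any worst-case guarantee.

\begin{theorem}\label{thm:robust}
If a class of semidefinite covering instances has a deterministic $\alpha$-competitive algorithm without predictions, then it has an algorithm with $k$ suggestions whose cost is $O(\min\{\log k\cdot\mixed,\ \alpha\cdot\opt\})$.
\end{theorem}

\section{Online Semidefinite Covering Algorithm}\label{sec:algorithm}

For a PSD matrix $M$, let $f(M)=\tr M^{1/2}$. Then $f(BB^\top)=\nuc{B}$ is the nuclear norm of $B$. We write $[B,B']$ for horizontal concatenation, so that $\nuc{[B,B']}=f(BB^\top+B'B'^\top)$. We use the following standard facts~\cite{Bha97}. The function $f$ is concave and non-decreasing, and its gradient at $M\succ0$ is $\frac12M^{-1/2}$. If $0\prec M\preceq M'$, then $M^{1/2}\preceq M'^{1/2}$ and $M'^{-1/2}\preceq M^{-1/2}$.

\begin{lemma}\label{lem:facts}
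Let $M,M',G,Q$ be PSD, and let $X\succ0$.
\begin{enumerate}
\item[(a)] If $M\preceq M'$, then $f(M'+G)-f(M')\le f(M+G)-f(M)$.
\item[(b)] $Q\preceq X$ if and only if $QX^{-1}Q\preceq Q$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $M\succ0$, we have $f(M+G)-f(M)=\frac12\int_0^1\ip{(M+tG)^{-1/2}}{G}\,dt$, which is non-increasing in $M$. Continuity extends (a) to singular $M$. For (b), put $R=X^{-1/2}QX^{-1/2}\succeq0$. The two conditions read $R\preceq I$ and $R^2\preceq R$, and these are equivalent.
\end{proof}

\paragraph{States and Moves.}
The algorithm maintains a distribution over \emph{states}. A state $S$ of length $j$ consists of
\begin{itemize}
\item[--] a matrix $N\succ0$, whose square root $X=N^{1/2}$ is the solution held by the state;
\item[--] a \emph{forecast} $\lambda\in\Lambda_j$ of the benchmark's choices in all steps so far;
\item[--] for each $i\le j$, a set $J_i\subseteq[k]$ of \emph{active} suggestions and a \emph{dual} matrix $D_i\succeq0$.
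\end{itemize}
For a real array $\mu$, let $Q_i(\mu)=\sum_{s\in J_i}\mu_{is}V_{is}$. The state is \emph{valid} if, for all $i\le j$,
\begin{equation}\label{eq:valid}
Q_i(\lambda)\preceq X\qquad\text{and}\qquad V_{is}\preceq2kX\ \text{ for all } s\in J_i.
\end{equation}
The basic operation, Algorithm~\ref{alg:move}, replaces the forecast and then grows $X$ until the state is valid again. The new forecast may differ arbitrarily from the old one, including on steps that are long past.

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{$\Move(S,\mu)$, for $\mu\in\Lambda_j$ and a state $S$ of length $j-1$ or $j$}\label{alg:move}
If $S$ has length $j-1$, set $J_j=\{s:\mu_{js}\ge\frac1{2k}\}$ and $D_j=0$.\;
With $Q_i=Q_i(\mu)$, choose $E_1,\dots,E_j\succeq0$ to maximize
$2f\big(N+\sum_iQ_iE_iQ_i\big)-\sum_i\ip{E_i}{Q_i}$.\;
Let $G=\sum_iQ_iE_iQ_i$. Return the state $S'$ with $N'=N+G$, forecast $\mu$, active sets $J_i$, and duals $D_i'=D_i+E_i$.\;
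\end{algorithm}

The maximum in line~2 is attained. Indeed, we may restrict each $E_i$ to the range of $Q_i$, and then the subtracted term grows linearly while the first term grows like a square root. The problem is a semidefinite program, since $f(M)$ is the largest trace of a symmetric $R$ with $\left(\begin{smallmatrix}M&R\\R&I\end{smallmatrix}\right)\succeq0$.

From now on, primed objects belong to $S'=\Move(S,\mu)$, and $d=\tr X'-\tr X$ denotes the cost of the move.

\begin{lemma}\label{lem:move}
If $S$ is valid, then $S'$ is valid, $X'\succeq X$, and $\sum_i\ip{E_i}{Q_i(\mu)}\le2d$. If $S$ has length $j-1$, then $\bar V=Q_j(\mu)/\sum_{s\in J_j}\mu_{js}$ is a convex combination of $V_{j1},\dots,V_{jk}$, and $\bar V\preceq2Q_j(\mu)\preceq2X'$.
\end{lemma}
\begin{proof}
Since $N'\succeq N$, we have $X'\succeq X$. Comparing the maximizer with $E_1=\dots=E_j=0$ gives $\sum_i\ip{E_i}{Q_i}\le2d$. At the maximizer, the derivative in $E_i$ along any direction $zz^\top$ is non-positive, that is, $z^\top Q_iX'^{-1}Q_iz\le z^\top Q_iz$. By Lemma~\ref{lem:facts}(b), $Q_i\preceq X'$.

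The second condition in \eqref{eq:valid} persists for old steps because $X'\succeq X$. For a new step $j$ and $s\in J_j$, it follows from $V_{js}\preceq2kQ_j$. Finally, the inactive suggestions of a new step have total weight less than $\frac12$, so $\bar V\preceq2Q_j$.
\end{proof}

\paragraph{The Potential.}
For a state $S$ of length $j$, define the $n\times nj$ matrix
\[
W(\mu)=\big[Q_1(\mu)D_1^{1/2},\ \dots,\ Q_j(\mu)D_j^{1/2}\big],
\]
which is linear in $\mu\in\R^{jk}$. The matrix $N$ accumulates the terms $Q_iE_iQ_i$, each evaluated at the forecast in force when it was added. The matrix $W(\mu)W(\mu)^\top$ is the sum of the same terms, all evaluated at $\mu$. We pay for $N$, but it is $W(\mu)$ that can be charged to $\cover(\mu)$. The purpose of the potential is to relate the two.

Fix the parameters
\[
\delta=\frac1{2k^2},\qquad L=\ln\Big(1+\frac1\delta\Big),\qquad\eps=\frac1{\sqrt{768L}},\qquad\rho=\frac{16}{\eps^2}=O(\log k),
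\]
and the shifted entropy function
\[
\psi(x)=\frac x8-\frac1{16L}\int_0^x\ln\Big(1+\frac u\delta\Big)\,du.
\]
For $x\in[0,1]$, it satisfies
\begin{equation}\label{eq:psi}
\frac x{16}\le\psi(x)\le\frac x8\qquad\text{and}\qquad\psi''(x)=-\frac1{16L(x+\delta)}.
\end{equation}
The potential of $S$ is the following function of $\mu\in\Lambda_j$:
\[
\Psi_S(\mu)=\nuc{[X,\ \eps W(\mu)]}-\frac2\eps\nuc{W(\mu)}-\frac12\tr X+\sum_{i\le j}\sum_{s\in J_i}\ip{D_i}{V_{is}}\,\psi(\mu_{is}).
\]

We also need its linearization $\Phi_S$ at the forecast $\lambda$ of $S$. The two nuclear norms are convex functions on $\R^{jk}$. Replace each of them by an affine minorant that is tight at $\lambda$, obtained from a subgradient chosen by any fixed rule. Replace each $\psi(\mu_{is})$ by its tangent at $\lambda_{is}$. The resulting affine function is $\Phi_S$, and it satisfies $\Phi_S(\lambda)=\Psi_S(\lambda)$. If $\mu$ has more than $j$ blocks, then $\Psi_S$ and $\Phi_S$ ignore the extra ones.

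\paragraph{The Algorithm.}
Let $\tau=\min_s\tr V_{1s}$, and note that $0<\tau\le\cover(\mu)$ for every $\mu\in\Lambda_j$ with $j\ge1$. Let $b_j=(1-2^{-j-1})\tau$. Algorithm~\ref{alg:main} maintains a finitely supported distribution $\pi_j$ on valid states of length $j$ such that
\begin{equation}\label{eq:invariant}
\E_{S\sim\pi_j}\Phi_S(\mu)\le b_j\qquad\text{for all }\mu\in\Lambda_j.
\end{equation}

\begin{algorithm}[h]
\DontPrintSemicolon
\caption{Online Semidefinite Covering Algorithm}\label{alg:main}
When step $1$ arrives, let $\pi_0$ be the point mass on the state of length $0$ with $X=(\tau/n)I$.\;
\For{each step $j$}{
For $\lambda\in\Lambda_j$, let $\ell_\lambda$ denote the affine function $\E_{S\sim\pi_{j-1}}\Phi_{\Move(S,\lambda)}$.\;
Find a finitely supported distribution $p$ on $\Lambda_j$ with $\E_{\lambda\sim p}\,\ell_\lambda(\mu)\le b_j$ for all $\mu\in\Lambda_j$.\;
Let $\pi_j$ be the law of $\Move(S,\lambda)$ for independent $S\sim\pi_{j-1}$ and $\lambda\sim p$.\;
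Output $Z_j=2\,\E_{\pi_j}X$.\;
Reduce the support of $\pi_j$ to at most $n^2+jk+2$ states, preserving $\E X$ and $\E\Phi_S$.\;
}
\end{algorithm}

All expectations are finite sums, so the algorithm is deterministic. The last line is Carath\'eodory's theorem applied to the vectors $(X,\Phi_S)$, and it serves only to bound the running time. We must show that $p$ exists, and that \eqref{eq:invariant} bounds the cost. Both facts will follow from one inequality, which we prove in two parts.

First, we show that growing the solution lowers the potential at the new forecast.

\begin{lemma}\label{lem:grow}
If $S$ is valid and $S'=\Move(S,\mu)$, then $\Psi_{S'}(\mu)\le\Psi_S(\mu)-d/4$.
\end{lemma}
\begin{proof}
Appending a step with $D_j=0$ does not change the potential. Let $P=W(\mu)W(\mu)^\top$. The move adds $G$ to both $N$ and $P$. Hence the first term of the potential increases by
\begin{align*}
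f\big(N+\eps^2P+(1+\eps^2)G\big)-f(N+\eps^2P)
&\le f\big(\eps^2P+(1+\eps^2)G\big)-f(\eps^2P)\\
&\le\frac{1+\eps^2}{\eps^2}\Big(f(\eps^2P+\eps^2G)-f(\eps^2P)\Big)\\
&\le\frac2\eps\big(f(P+G)-f(P)\big).
\end{align*}
The first line is Lemma~\ref{lem:facts}(a). The second is the concavity of $t\mapsto f(\eps^2P+tG)$. The third uses $f(\eps^2M)=\eps f(M)$ and $\eps\le1$. The final expression is exactly the decrease in the second term of the potential.

The third term decreases by $d/2$. By \eqref{eq:psi} and Lemma~\ref{lem:move}, the fourth term increases by
\[
\sum_i\sum_{s\in J_i}\ip{E_i}{V_{is}}\psi(\mu_{is})\le\frac18\sum_i\ip{E_i}{Q_i(\mu)}\le\frac d4.\qedhere
\]
\end{proof}

Next, we show that the potential is nearly concave: it exceeds its linearization at $\mu$ by at most a fraction of the cost of moving to $\mu$. This is the central estimate of the paper.

\begin{lemma}\label{lem:concave}
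If $S$ is valid and $S'=\Move(S,\mu)$, then $\Psi_S(\mu)\le\Phi_S(\mu)+d/4$.
\end{lemma}
\begin{proof}
In this proof, $i$ ranges over the steps of $S$, and $W$, $D_i$ and $\lambda$ belong to $S$. Put
\[
t_{is}=\mu_{is}-\lambda_{is},\qquad w_{is}=\lambda_{is}+\mu_{is}+\delta,\qquad
\Gamma=\sum_i\sum_{s\in J_i}\ip{D_i}{V_{is}}\frac{t_{is}^2}{w_{is}}.
\]
We compare $\Psi_S(\mu)$ with $\Phi_S(\mu)$ term by term. The second term is concave, so it lies below its linearization. The third term is constant. By \eqref{eq:psi}, we have $\psi''\le-1/(16Lw_{is})$ between $\lambda_{is}$ and $\mu_{is}$. So the fourth term lies below its linearization by at least $\Gamma/(32L)=24\eps^2\Gamma$.

Let $g(\mu)=\nuc{[X,\eps W(\mu)]}$ be the first term, and let $\hat g$ be its linearization. It remains to show that
\begin{equation}\label{eq:goal}
g(\mu)-\hat g(\mu)\le\frac d4+24\eps^2\Gamma.
\end{equation}

\emph{Step 1: removing the linear part.}
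Let $H=W(\mu)-W(\lambda)$. Since $\hat g$ is an affine minorant that is tight at $\lambda$, we have
\[
\hat g(\mu)=2g(\lambda)-\hat g(2\lambda-\mu)\ge2g(\lambda)-g(2\lambda-\mu).
\]
The values $g(\mu)$ and $g(2\lambda-\mu)$ are the values of $f$ at the two matrices $N+\eps^2(W(\lambda)\pm H)(W(\lambda)\pm H)^\top$. These matrices average to $M+\eps^2HH^\top$, where $M=N+\eps^2W(\lambda)W(\lambda)^\top\succeq N$. By the concavity of $f$ and Lemma~\ref{lem:facts}(a),
\begin{equation}\label{eq:step1}
g(\mu)-\hat g(\mu)\le2\big(f(M+\eps^2HH^\top)-f(M)\big)\le2\big(f(N+\eps^2HH^\top)-f(N)\big).
\end{equation}

\emph{Step 2: passing to the new solution.}
The matrix $H$ is controlled by $X'$ but not by $X$. We therefore expand $f$ around the intermediate matrix $\tilde N=N+G/64$. The convexity of the nuclear norm gives
\[
f(\tilde N)=\nuc{[X,\tfrac18G^{1/2}]}\le\tfrac78\nuc{[X,0]}+\tfrac18\nuc{[X,G^{1/2}]}=f(N)+\frac d8.
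\]
Also, $\tilde N\succeq N'/64$ implies $\tilde N^{-1/2}\preceq8X'^{-1}$. By the monotonicity and concavity of $f$,
\[
f(N+\eps^2HH^\top)\le f(\tilde N)+\frac{\eps^2}2\ip{\tilde N^{-1/2}}{HH^\top}\le f(N)+\frac d8+4\eps^2\ip{X'^{-1}}{HH^\top}.
\]
Together with \eqref{eq:step1}, this yields
\begin{equation}\label{eq:step2}
g(\mu)-\hat g(\mu)\le\frac d4+8\eps^2\ip{X'^{-1}}{HH^\top}.
\end{equation}

\emph{Step 3: bounding the quadratic term.}
Let $T_i=\sum_{s\in J_i}t_{is}V_{is}$, so that $HH^\top=\sum_iT_iD_iT_i$. Since $S$ and $S'$ are both valid,
\[
\sum_{s\in J_i}w_{is}V_{is}=Q_i(\lambda)+Q_i(\mu)+\delta\sum_{s\in J_i}V_{is}\preceq X+X'+2k^2\delta X\preceq3X'.
\]
Consequently,
\[
\begin{pmatrix}3X'&T_i\\ T_i&\sum_{s\in J_i}(t_{is}^2/w_{is})V_{is}\end{pmatrix}
\succeq\sum_{s\in J_i}\begin{pmatrix}w_{is}&t_{is}\\ t_{is}&t_{is}^2/w_{is}\end{pmatrix}\otimes V_{is}\succeq0.
\]
Taking the Schur complement gives $T_iX'^{-1}T_i\preceq3\sum_{s\in J_i}(t_{is}^2/w_{is})V_{is}$. Therefore
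\[
\ip{X'^{-1}}{HH^\top}=\sum_i\ip{D_i}{T_iX'^{-1}T_i}\le3\Gamma.
\]
Substituting this into \eqref{eq:step2} proves \eqref{eq:goal}.
\end{proof}

Since the forecast of $\Move(S,\mu)$ is $\mu$, Lemmas~\ref{lem:grow} and~\ref{lem:concave} combine to give
\begin{equation}\label{eq:key}
\Phi_{\Move(S,\mu)}(\mu)=\Psi_{\Move(S,\mu)}(\mu)\le\Phi_S(\mu)\qquad\text{for every valid }S.
\end{equation}
We now relate the potential to the benchmark.

\begin{lemma}\label{lem:benchmark}
If $S$ is a valid state of length $j\ge1$ and $\mu\in\Lambda_j$, then $\Phi_S(\mu)\ge\frac12\tr X-\rho\cdot\cover(\mu)$.
\end{lemma}
\begin{proof}
Let $S'=\Move(S,\mu)$; this move is made only in the analysis. Put $y=\sum_i\ip{D_i'}{Q_i(\mu)}$. By \eqref{eq:key}, \eqref{eq:psi}, and the bound $\nuc{[X',\eps W'(\mu)]}\ge\tr X'$, we have
\[
\Phi_S(\mu)\ge\Psi_{S'}(\mu)\ge\frac12\tr X'-\frac2\eps\nuc{W'(\mu)}+\frac y{16}.
\]
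Let $Y\succ0$ be feasible in the definition of $\cover(\mu)$. Then $Y\succeq Q_i(\mu)$ for all $i$, so Lemma~\ref{lem:facts}(b) gives
\[
\|Y^{-1/2}W'(\mu)\|_F^2=\sum_i\ip{D_i'}{Q_i(\mu)Y^{-1}Q_i(\mu)}\le y.
\]
Using $\nuc{BB'}\le\|B\|_F\|B'\|_F$ and then the AM--GM inequality,
\[
\frac2\eps\nuc{W'(\mu)}\le\frac2\eps\sqrt{y\cdot\tr Y}\le\frac y{16}+\rho\tr Y.
\]
Since $\tr X'\ge\tr X$, the lemma follows by taking the infimum over $Y$.
\end{proof}

Finally, we show that the distribution $p$ can always be found.

\begin{lemma}\label{lem:select}
Let $b,\eta>0$ and $B\ge0$. Suppose that, given $\lambda\in\Lambda_j$, an oracle returns an affine function $\ell_\lambda$ with $\ell_\lambda(\lambda)\le b$ and $\ell_\lambda\ge-B$ on $\Lambda_j$. Let $\gamma=\eta/(b+\eta+B)$. Then with $O\big((jk)^2\log(2jk/\gamma)\big)$ oracle calls, we can find a distribution $p$ on the queried points such that $\E_{\lambda\sim p}\,\ell_\lambda\le b+\eta$ on $\Lambda_j$.
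\end{lemma}
\begin{proof}
If $k=1$, one call suffices. Otherwise, run the central-cut ellipsoid method in the affine hull of $\Lambda_j$, starting from a ball of radius $\sqrt{2j}$ that contains $\Lambda_j$. If the center lies outside $\Lambda_j$, cut parallel to a violated facet. If the center is a point $\lambda\in\Lambda_j$, query it and keep the half-space $\{\ell_\lambda\ge\ell_\lambda(\lambda)\}$. (If $\ell_\lambda$ is constant on $\Lambda_j$, return the point mass on $\lambda$.) The ellipsoid always contains every point of $\Lambda_j$ at which all the returned functions exceed $b$. Stop when its volume is less than that of $\gamma\Lambda_j$. Since $\Lambda_j$ contains a ball of radius $1/k$, this takes the stated number of iterations.

Suppose that all the returned functions exceeded $b+\eta$ at some point $\mu_0\in\Lambda_j$. Then on the whole set $(1-\gamma)\mu_0+\gamma\Lambda_j\subseteq\Lambda_j$, they would all exceed $(1-\gamma)(b+\eta)-\gamma B=b$. This set would lie in the final ellipsoid, which is too small to contain it. Hence $\max_{\mu\in\Lambda_j}\min_\lambda\ell_\lambda(\mu)\le b+\eta$, where the minimum is over the queried points. By linear programming duality, the required $p$ exists and is found by solving a linear program.
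\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We prove \eqref{eq:invariant} by induction. The initial state is valid, and its potential is the constant $\tau-\tau/2=b_0$. In step $j$, inequality \eqref{eq:key} and the induction hypothesis give
\[
\ell_\lambda(\lambda)\le\E_{S\sim\pi_{j-1}}\Phi_S(\lambda)\le b_{j-1}\qquad\text{for all }\lambda\in\Lambda_j.
\]
By Lemma~\ref{lem:benchmark}, we have $\ell_\lambda\ge-B$ on $\Lambda_j$, where $B=\rho\sum_{i\le j}\sum_s\tr V_{is}$. So Lemma~\ref{lem:select}, with $b=b_{j-1}$ and $\eta=2^{-j-1}\tau$, produces $p$, and $\pi_j$ satisfies \eqref{eq:invariant}. Each oracle call makes one move for each state in the support of $\pi_{j-1}$. This gives the bound on the number of semidefinite programs stated after the theorem.

By Lemma~\ref{lem:move}, no move decreases $X$, so $Z_j\succeq Z_{j-1}$. By the same lemma, $Z_j$ dominates an average of convex combinations of $V_{j1},\dots,V_{jk}$. This average is again a convex combination, so $\ip{A_j}{Z_j}\ge1$. Finally, Lemma~\ref{lem:benchmark} and \eqref{eq:invariant} show that, for every $\mu\in\Lambda_m$,
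\[
\tr Z_m=4\,\E_{\pi_m}\big[\tfrac12\tr X\big]\le4\tau+4\rho\cdot\cover(\mu)\le(4\rho+4)\cover(\mu).
\]
Minimizing over $\mu$ completes the proof.
\end{proof}

\subsection{Robust Algorithm for Online Semidefinite Covering}\label{sec:robust}

The nesting argument of~\cite{AGKP22} carries over unchanged.

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Simulate Algorithm~\ref{alg:main} and the $\alpha$-competitive algorithm. In each step, pass their current solutions as the two suggestions to a second copy of Algorithm~\ref{alg:main}. Each simulated solution only grows, so its final value dominates all the suggestions it has made. The benchmark of the second copy is therefore at most the smaller of the two simulated costs. Now apply Theorem~\ref{thm:main} with $k=2$.
\end{proof}

\subsection{Lower Bounds for Summed Suggestions and General Cones}\label{sec:lower}

Both lower bounds rest on the following form of weak duality. They also hold for randomized algorithms, since we may condition on the random bits.

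\begin{lemma}\label{lem:duality}
Consider a random instance over a cone $K$, with cost $c$ and constraints $a_t(x)\ge h_t$ for $t\in[m]$, where the numbers $h_t$ are fixed. Let $\mathcal F_t$ be a $\sigma$-field that contains everything the algorithm has seen by step $t$. If
\[
\E\Big[\sum_{r\ge t}a_r(x)\ \Big|\ \mathcal F_t\Big]\le\beta\,c(x)\qquad\text{for all }t\text{ and all }x\in K,
\]
then the expected cost of the algorithm is at least $\frac1\beta\sum_th_t$.
\end{lemma}
\begin{proof}
The increment $x_t\in K$ bought in step $t$ is $\mathcal F_t$-measurable. Hence
\[
\sum_rh_r\le\E\sum_ra_r(x_1+\dots+x_r)=\sum_t\E\sum_{r\ge t}a_r(x_t)\le\beta\,\E\sum_tc(x_t).\qedhere
\]
\end{proof}

The first construction adapts the classical Hilbert matrix example for triangular truncation~\cite{KP70}, which also underlies lower bounds for matrix martingale inequalities~\cite{NPTV02,JX05}. We add a second suggestion that hides the first one in the sum.

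\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Let $\xi\in\{\pm1\}^n$ be uniformly random. For $t\in[n]$, define
\[
z_t=\sum_{i\le t}\frac{\xi_i}{t-i+1}\,e_i,\qquad\theta_t=z_t^\top\xi=1+\frac12+\dots+\frac1t.
\]
The constraint of step $t$ is $z_t^\top Zz_t\ge\theta_t^2$. That is, $A_t=aa^\top$ with $a=z_t/\theta_t$.

To define the suggestions, let $u=a/\|a\|^2$, and let $\Pi$ be the orthogonal projection onto $a^\perp$. Since $a^\top\xi=1$, we have $\xi=u+\Pi\xi$. As $\|\Pi\xi\|^2\le n$, it follows that
\[
\xi\xi^\top\preceq2uu^\top+2n\Pi=:\Sigma_t.
\]
Suggest $V_{t1}=\xi\xi^\top$ and $V_{t2}=\Sigma_t-\xi\xi^\top$. Both are PSD. Both satisfy the constraint with equality, because $\ip{A_t}{\Sigma_t}=2$. The first expert shows that $\static\le n$.

The algorithm sees only $A_t$ and $\Sigma_t$, and these are determined by $\xi_1,\dots,\xi_t$. Conditioned on those signs, the expectation of $\sum_{r\ge t}z_rz_r^\top$ is block diagonal, with one block on the coordinates $i\le t$ and one on the coordinates $i>t$. The second block is diagonal, with entries at most $\pi^2/6$. Up to conjugation by signs, the first block is $FF^\top$, where
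\[
F_{ir}=\frac1{(t-i)+(r-t)+1}\qquad\text{for } i\le t\le r.
\]
This is a submatrix of the Hilbert matrix, whose operator norm is $\pi$. So Lemma~\ref{lem:duality} applies with $\beta=\pi^2$, and the expected cost is at least $\pi^{-2}\sum_t\theta_t^2=\Omega(n\log^2n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cone}]
Take a complete binary tree with $T$ levels. Introduce a basis vector $v_u$ for each node $u$, and a basis vector $y_\omega$ for each root-to-leaf path $\omega$. Let $K$ be generated by the vectors $v_u$ and the vectors $y_\omega-v_u$ with $u\in\omega$. Set $c(v_u)=1$ and $c(y_\omega)=2$. Every generator has cost $1$, so $K$ is pointed. For each node $u$, define a linear functional $a_u$ by $a_u(v_{u'})=\mathbf 1[u=u']$ and $a_u(y_\omega)=\mathbf 1[u\in\omega]$. It is non-negative on all the generators.

Choose a uniformly random path $\omega^*=(u_1,\dots,u_T)$. In step $t$, present the constraint $a_{u_t}(x)\ge1$ and the suggestion $v_{u_t}$. The vector $y_{\omega^*}$ dominates every suggestion, so $\static\le2$.

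Now condition on $u_1,\dots,u_t$. A generator $v_u$ contributes at most $1$ to $\sum_{r\ge t}a_{u_r}$. A generator $y_\omega-v_u$ contributes at most $\sum_{r\ge t}\Pr[u_r\in\omega]\le\sum_{r\ge t}2^{t-r}\le2$ in expectation. By Lemma~\ref{lem:duality} with $\beta=2$, the expected cost is at least $T/2$.
\end{proof}

\section{Online Semidefinite Covering with Box Constraints}\label{sec:box}

The box constraints of~\cite{AGKP22} separate a capacity, which is bought once, from its use, which is paid for in every step. In the semidefinite version, step $j$ also reveals a PSD cost matrix $R_j$. The algorithm chooses a capacity $Z_j\succeq Z_{j-1}$ and a service matrix $U_j$ such that
\[
0\preceq U_j\preceq Z_j\qquad\text{and}\qquad\ip{A_j}{U_j}\ge1.
\]
Its cost is $\tr Z_m+\sum_j\ip{R_j}{U_j}$. The suggestions $V_{js}$ are now candidates for $U_j$. For $\mu\in\Lambda_j$, let
\[
\serve(\mu)=\sum_{i\le j}\sum_{s=1}^k\mu_{is}\ip{R_i}{V_{is}}.
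\]
Following the mixture $\mu$ offline costs $\cover(\mu)+\serve(\mu)$. We lose the logarithmic factor only on the first of these terms.

\begin{theorem}\label{thm:box}
Online semidefinite covering with box constraints and $k$ suggestions has a deterministic algorithm whose cost is at most
\[
O(\log k)\cdot\cover(\mu)+2\serve(\mu)\qquad\text{for every }\mu\in\Lambda_m.
\]
Each $U_j$ is a convex combination of $V_{j1},\dots,V_{jk}$.
\end{theorem}

\subsection{Online Algorithm}

Each state carries one more number $\sigma$, initially $0$. When $\Move(S,\lambda)$ appends step $j$, it adds $\sum_s\lambda_{js}\ip{R_j}{V_{js}}$ to $\sigma$. We run Algorithm~\ref{alg:main} with $\Phi_S$ replaced by the affine function
\[
\tilde\Phi_S(\mu)=\Phi_S(\mu)+\tfrac12\big(\sigma-\serve(\mu)\big),
\]
where $\mu$ is truncated to the length of $S$. We let $U_j$ be the expectation of the matrix $\bar V$ from Lemma~\ref{lem:move} over $\lambda\sim p$. The support reduction keeps one more state, so that it also preserves $\E\sigma$.

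\subsection{Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
When $\Move(S,\lambda)$ appends a step, it increases $\sigma$ and $\serve(\lambda)$ by the same amount. So \eqref{eq:key} gives $\tilde\Phi_{\Move(S,\lambda)}(\lambda)\le\tilde\Phi_S(\lambda)$. Moreover, Lemma~\ref{lem:benchmark} gives
\begin{equation}\label{eq:box}
\tilde\Phi_S(\mu)\ge\tfrac12(\tr X+\sigma)-\rho\cdot\cover(\mu)-\tfrac12\serve(\mu).
\end{equation}
Thus Lemma~\ref{lem:select} applies once we add $\sum_{i\le j}\sum_s\ip{R_i}{V_{is}}$ to $B$. As in the proof of Theorem~\ref{thm:main}, the invariant \eqref{eq:invariant} holds for $\tilde\Phi$.

By Lemma~\ref{lem:move}, $U_j$ is a convex combination of suggestions and $U_j\preceq Z_j$, so the solution is feasible. Since $\bar V\preceq2Q_j(\lambda)$, the service cost $\ip{R_j}{U_j}$ is at most twice the increase of $\E\sigma$ in step $j$. The total cost is therefore at most $2\,\E_{\pi_m}[\tr X+\sigma]$. By \eqref{eq:box} and the invariant, this is at most $4\tau+4\rho\cdot\cover(\mu)+2\serve(\mu)$. Since $\tau\le\cover(\mu)$, the theorem follows.
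\end{proof}

\section{Online Linear Covering and Facility Location}\label{sec:linear}

Consider the linear programs of~\cite{AGKP22}, with costs $c_i>0$, variables in $[0,1]$, and suggestions $v_{js}\in[0,1]^n$. Write all vectors as diagonal matrices, and run our algorithm with the cost matrix $C=\operatorname{diag}(c)$. Set the $i$-th variable to $\min\{1,(Z_j)_{ii}\}$. These values never decrease. The cap does not affect feasibility, because $Z_j$ dominates a convex combination of suggestions, and the entries of that combination are at most $1$. Also,
\[
\cover(\mu)=\sum_ic_i\max_j\sum_s\mu_{js}(v_{js})_i.
\]
So Theorem~\ref{thm:main} implies the $O(\log k)$ bound of~\cite{AGKP22}, against \mixed{} as well as \dynamic.

For fractional facility location, take $A_j=I$. Let $C$ hold the opening costs, let $R_j$ hold the connection costs of client $j$, and let $V_{js}$ hold the $s$-th suggested fractional assignment of that client. The capped diagonal of $Z_j$ gives the opening variables, and the diagonal of $U_j$ gives the assignment. Theorem~\ref{thm:box} then yields the following. In~\cite{AGKP22}, the factor $O(\log k)$ multiplies both parts of the cost.

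\begin{theorem}
Fractional online facility location with $k$ suggestions has an algorithm of cost at most $O(\log k)\cdot F_{\mathrm{open}}+2F_{\mathrm{conn}}$. Here $F_{\mathrm{open}}$ and $F_{\mathrm{conn}}$ are the opening and connection costs of any solution that assigns each client by a convex combination of its suggestions.
\end{theorem}

\section{Future Directions}\label{sec:future}

The price of $k$ competing predictions is $\Theta(\log k)$ for both the non-negative orthant and the PSD cone, while for general cones it is not bounded by any function of $k$. It would be interesting to identify the geometric property that separates these cases; hyperbolicity cones are a natural next test. Our constants are large, and we do not know whether the optimal ratio for matrices exceeds the optimal ratio for vectors by a constant factor as $k$ grows. Finally, our algorithm revises its forecast for every past step and mixes many states. We leave open whether a simple update, with memory independent of the number of steps, can achieve the same ratio.

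\end{document}
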